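\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Smoothed complexity of nonlinear least squares\\ problems under majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of reaching the convergence ball of the Gauss-Newton method when a nonlinear least squares problem is perturbed at random. The derivative of the residual function is assumed to be uniformly injective and to satisfy a majorant condition at every point, which amounts to a Lipschitz condition. Let $\alpha$ be the small-residual parameter, computed with the initial residual. For $\alpha<1$, the Gauss-Newton method finds an $\eps$-stationary point in $O(\ln(1/\eps))$ iterations. We prove that, for every $\alpha>1$ and $\eta\in(0,1]$, every randomized algorithm needs $\Omega(\eps^{-2+\eta})$ evaluations on some problem of dimension $O(\ln^3(1/\eps))$. This bound persists under \emph{any} random perturbation of the data and of the model whose $C^{1,1}$ norm is at most a constant depending only on $\alpha$ and $\eta$. A damped inexact Gauss-Newton method needs $O(\eps^{-2})$ evaluations, so its exponent cannot be improved by smoothed analysis with small perturbations. With high probability, the hard problems have a single stationary point and a convergence ball of fixed radius. The lower bound also holds for minimizing a function with Lipschitz gradient under linear perturbations of any size.
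\end{abstract}

\section{Introduction}\label{sec:int}
Let $F:\R^n\to\R^m$ be continuously differentiable, with $F'(x)$ injective for all $x$. We are concerned with the \emph{nonlinear least squares} problem
\begin{equation}\label{eq:p}
\min_{x\in\R^n}\ \|F(x)\|^2 .
\end{equation}
In data fitting, $F(x)$ is the difference between the prediction of a model and a vector of noisy observations. The \emph{inexact Gauss-Newton like methods} for \eqref{eq:p} take the form
\begin{equation}\label{eq:m}
x_{k+1}=x_k+S_k,\qquad B(x_k)S_k=-F'(x_k)^*F(x_k)+r_k,\qquad k=0,1,\ldots,
\end{equation}
where $B(x_k)$ replaces $F'(x_k)^*F'(x_k)$ and $r_k$ is the error left by the linear solver. The choice $B(x_k)=F'(x_k)^*F'(x_k)$, $r_k=0$ is the Gauss-Newton method.

The local theory of such methods is well developed, see \cite{DS00,DES,DS,FGO1,G13,Mo}. Ferreira, Gon\c calves and Oliveira \cite{FGO} estimated the convergence ball of \eqref{eq:m} around a stationary point $x_*$ under the \emph{majorant condition}
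\begin{equation}\label{eq:maj}
\|F'(x)-F'(x_*+\tau(x-x_*))\|\le f'(\|x-x_*\|)-f'(\tau\|x-x_*\|),\qquad \tau\in[0,1],
\end{equation}
with $f'$ convex and increasing. They also assume the small-residual condition $\sqrt2\,c\beta^2K<1$, where $c=\|F(x_*)\|$, $\beta=\|F'(x_*)^\dagger\|$ and $K=D^+f'(0)$. A theorem of this kind applies once a point of the ball is available. It leaves open how much it costs to find one.

In the worst case, of order $\eps^{-2}$ evaluations suffice to find an $\eps$-stationary point, see Nesterov \cite{N07}. Carmon, Duchi, Hinder and Sidford \cite{CDHS} proved that this order is necessary for general functions with Lipschitz gradient. Yudin and Gasnikov \cite{YG} proved it for nonlinear systems and methods that move in the span of the rows of the Jacobians. Both constructions are unperturbed and use at least one dimension per evaluation, so they do not exclude a bound polynomial in $n$ and $\ln(1/\eps)$. In dimension two, there are worst-case lower bounds with exponent $1/2$ on a square \cite{BM,V} and, for deterministic algorithms, with exponent $1$ in the plane \cite{HZ}.

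Since observations are noisy, one may hope that these worst cases are irrelevant. This is the point of view of the smoothed analysis of Spielman and Teng \cite{ST}: an adversary chooses the problem, and the algorithm has to solve a small random perturbation of it. There is evidence for the hope. Generic linear perturbations make the minimizers of semialgebraic problems nondegenerate \cite{DIL}. Moreover, Cortild and Cartis \cite{CC} obtained smoothed bounds of order $\ln(1/\eps)$ for several methods, including Gauss-Newton, under random quadratic perturbations and structural assumptions such as convexity or radial monotonicity.

We show that, under the majorant condition and beyond the small-residual regime, this hope fails for every algorithm and every distribution of sufficiently small perturbations. Let now $c$ bound the initial residual, let $\beta$ and $K$ be valid at every point, and put $\alpha=c\beta^2K$. If $\alpha<1$, the Gauss-Newton method needs $O(\ln(1/\eps))$ iterations. If $\alpha>1$, then for each $\eta\in(0,1]$ we construct problems of dimension $O(\ln^3(1/\eps))$ that require $\Omega(\eps^{-2+\eta})$ evaluations after being perturbed. The perturbation may change the data and the model. It may have any distribution on a $C^{1,1}$ ball whose radius depends only on $\alpha$ and $\eta$, and it may be disclosed to the algorithm. With high probability, the perturbed problem has only one stationary point, and its convergence ball has a radius independent of $\eps$ and $n$. The whole difficulty is to find this ball. We know of no earlier result that excludes, for all algorithms, a smoothed bound polynomial in $n$ and $\ln(1/\eps)$ for this class.

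The proof uses a chain of hidden directions, of which each evaluation reveals at most one. This device and its probabilistic analysis follow \cite{CDHS}. We combine it with two further ingredients. First, the chain is folded into a binary counter with geometrically decreasing scales, which makes the dimension small. Counters with geometric weights are familiar from discrete local search \cite{SY,SV}. Here the counter must also be free of saddle points and lose almost nothing from one scale to the next. Second, the hidden linear forms are replaced by sums of cosines with random phases, similar to random features \cite{RR}. Near any point chosen independently of the phases, these sums behave like orthonormal linear forms that vanish at that point. A perturbation therefore only moves the hard problem to another place.

Section~\ref{sec:not} fixes the notation. The main theorem is stated in Section~\ref{sec:main}. The counter is built in Section~\ref{sec:count} and transferred to $\R^n$ in Section~\ref{sec:rel}, and the proofs are completed in Sections~\ref{sec:proof} and~\ref{sec:proof2}. Section~\ref{sec:sp} treats Gaussian noise and general smooth minimization, and Section~\ref{sec:fin} discusses the limits of the result.

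\subsection{Notation and auxiliary results}\label{sec:not}
Norms are Euclidean or the induced operator norms, and $B(x,r)$ is an open ball. For an injective matrix $J$ we write $J^\dagger=(J^*J)^{-1}J^*$. The Gauss-Newton step is
$$
S_F(x):=-F'(x)^\dagger F(x).
$$
As the solution is unknown, we impose \eqref{eq:maj} at every base point.

\begin{proposition}\label{pr:maj}
Let $f':[0,R)\to\R$ be convex, continuous and increasing, and let $K=D^+f'(0)$. Then \eqref{eq:maj} holds for all $x,x_*\in\R^n$ with $\|x-x_*\|<R$ if and only if $F'$ is $K$-Lipschitz.
\end{proposition}
\begin{proof}
By convexity, $f'(t)-f'(\tau t)\ge K(1-\tau)t$, so the Lipschitz condition implies \eqref{eq:maj}. Conversely, divide a segment of length $\ell$ into $k$ equal parts and apply \eqref{eq:maj} with $\tau=0$ to each. The values of $F'$ at its ends differ by at most $k[f'(\ell/k)-f'(0)]$, which tends to $K\ell$.
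\end{proof}

Take $0$ as the initial point. Replacing $F(x)$ by $F(\beta cx)/c$ reduces the constants $(c,\beta,K)$ to $(1,1,\alpha)$. Accordingly, let $\mathcal F(\alpha)$ be the class of continuously differentiable functions $F:\R^n\to\R^m$ with injective derivative such that
$$
\|F(0)\|\le1,\qquad \|F'(x)^\dagger\|\le1,\qquad \|F'(x)-F'(y)\|\le\alpha\|x-y\|,\qquad x,y\in\R^n .
$$
A point $x$ is \emph{$\eps$-stationary} if $\|S_F(x)\|\le\eps$. In this class $\|S_F(x)\|\le\|F'(x)^*F(x)\|$, so our lower bounds also apply to the usual gradient test. The size of a perturbation $\Delta:\R^n\to\R^m$ is
$$
\|\Delta\|_{1,1}:=\max\Big\{\|\Delta(0)\|,\ \sup_x\|\Delta'(x)\|,\ \sup_{x\ne y}\frac{\|\Delta'(x)-\Delta'(y)\|}{\|x-y\|}\Big\}.
$$
Noise in the data corresponds to a constant $\Delta$.

An \emph{evaluation} of a $C^\infty$ function at $x$ returns its value and all its derivatives at $x$. An \emph{algorithm with $N$ evaluations} generates points $x_1,\ldots,x_{N+1}$, the last one being its output. Each $x_k$ is a measurable function of a random seed and of the evaluations at $x_1,\ldots,x_{k-1}$. No other restriction is imposed.

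\begin{lemma}[Hoeffding \cite{H}]\label{l:h}
If $X$ is the average of $d$ independent random variables with values in $[-b,b]$, then $\mathbb P(|X-\mathbb EX|>t)\le2\exp(-dt^2/(2b^2))$ for all $t>0$.
\end{lemma}

\section{Smoothed analysis for nonlinear least squares problems}\label{sec:main}
Our main result describes one random function that stays hard under each small perturbation.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Let $\alpha>1$, $0<\eta\le1$ and
$$
M:=C\max\{1/\eta,\ 1/(\alpha-1)\},\qquad \sigma:=M^{-5},\qquad r:=M^{-4}.
$$
Take $0<\eps\le M^{-8}$ and let
$$
N:=\big\lfloor (M^8\eps)^{-2+\eta}\big\rfloor .
$$
Then there exist $n\le M^7\ln^3(1/\eps)$ and a $C^\infty$ function $F_\theta:\R^n\to\R^{n+1}$, depending on a random parameter $\theta$, such that the following holds for each fixed $\Delta$ with $\|\Delta\|_{1,1}\le\sigma$.

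The function $F:=F_\theta+\Delta$ belongs to $\mathcal F(\alpha)$ for all $\theta$. Moreover, for each algorithm with $N$ evaluations of $F_\theta$, which may depend on $\Delta$, with probability at least $1-\eps$:
\begin{itemize}
\item[{\bf i)}] every point generated by the algorithm is at distance greater than $r$ from every $\eps$-stationary point of $F$;
\item[{\bf ii)}] problem \eqref{eq:p} has exactly one stationary point $x_*$, which is its global minimizer, and
$$
\|x+S_F(x)-x_*\|\le\Big(1-\frac1{2M^2}\Big)\|x-x_*\|,\qquad x\in B(x_*,r).
$$
\end{itemize}
\end{theorem}

In smoothed analysis the problem is fixed and the perturbation is random. Theorem~\ref{th:main} gives this form at once.

\begin{corollary}\label{cor:sm}
With the constants of Theorem~\ref{th:main}, let $\Delta$ be a random perturbation with any distribution such that $\|\Delta\|_{1,1}\le\sigma$. For each algorithm with $N$ evaluations, which may depend measurably on $\Delta$, there is a fixed $C^\infty$ function $F_0\in\mathcal F(\alpha)$ such that {\bf i} and {\bf ii} hold for $F=F_0+\Delta$ with probability at least $1-\eps$ over $\Delta$ and the seed.
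\end{corollary}
\begin{proof}
The event constructed in the proof of Theorem~\ref{th:main} is defined by finitely many inequalities, jointly measurable in $\theta$, $\Delta$ and the seed. The law of $\theta$ does not depend on $\Delta$. By Fubini's theorem, some value of $\theta$ gives this event probability at least $1-\eps$. Let $F_0$ be the corresponding $F_\theta$.
\end{proof}

The next theorem shows that the exponent $2$ cannot be raised and that the threshold $\alpha=1$ cannot be lowered. Its arguments are standard, compare \cite{DS,N07}, and we include them for completeness.

\begin{theorem}\label{th:up}
Let $F\in\mathcal F(\alpha)$, $x_0=0$ and $0<\eps<1$.
\begin{itemize}
\item[{\bf i)}] Let $0\le\vartheta<1$, and suppose that in \eqref{eq:m}
$$
B(x_k)=(1+\alpha)F'(x_k)^*F'(x_k),\qquad \|(F'(x_k)^\dagger)^*r_k\|\le\vartheta\|F'(x_k)S_F(x_k)\|.
$$
Then $x_k$ is $\eps$-stationary for some $k\le2(1+\alpha)/[(1-\vartheta^2)\eps^2]$.
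\item[{\bf ii)}] If $\alpha<1$, the Gauss-Newton iterate $x_k$ is $\eps$-stationary for some
$$
k\le2(1-\alpha)^{-3}+\lceil2(1-\alpha)^{-1}\ln(1/\eps)\rceil .
$$
\end{itemize}
\end{theorem}

\begin{remark}
For fixed $\alpha$ and $\eta$, the constants $\sigma$ and $r$ and the contraction factor in Theorem~\ref{th:main} do not depend on $\eps$ or $n$. Thus the Gauss-Newton method converges at a fixed rate on a ball of fixed radius, while entering that ball costs $\exp(\Omega(n^{1/3}))$ evaluations.
\end{remark}

\begin{remark}
For fixed $\alpha>1$ and small $\eps$, one may take $\eta=1/\ln(1/\eps)$. Then $N=\Omega(\eps^{-2}/\ln^{16}(1/\eps))$, $n=O(\ln^{10}(1/\eps))$, and $\sigma$ has order $\ln^{-5}(1/\eps)$. For perturbations of this size, the method of Theorem~\ref{th:up}\,{\bf i} is optimal up to a power of $\ln(1/\eps)$.
\end{remark}

Until the end of Section~\ref{sec:proof}, the constants are those of Theorem~\ref{th:main}. The symbol $O(\cdot)$ hides only absolute constants that do not depend on $C$. Since $M\ge C$, we may assume that $M$ exceeds any given absolute constant. Put
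$$
\Lambda:=1200/\eta,\qquad \lambda:=M^{-2},\qquad \kappa:=M^{-3},\qquad s_j:=M^{-4}\,2^{-j/(2-\eta)} .
$$
As $2^{-\eta/2}\le1-\eta/4$, we have
\begin{equation}\label{eq:s}
s_j^2/2\le 2s_{j+1}^2\le(1-\eta/4)s_j^2 .
\end{equation}
Let $D$ be the largest integer with $s_D\ge M^3\eps$, and let $T:=2^{D+1}-1$. Then $2^D\le(M^7\eps)^{-2+\eta}<2^{D+1}$, which implies
\begin{equation}\label{eq:T}
D\ge1,\qquad N+1\le2^D+1\le T\le\eps^{-2}.
\end{equation}

\subsection{The counting function}\label{sec:count}
We first construct a function $H$ of $T$ variables $z_p$. They are indexed by the binary words $p$ of length $|p|\le D$, which we regard as the nodes of a tree. The root is the empty word $\emptyset$, the children of $p$ are $p0$ and $p1$, and $|p|$ is the level of $p$. Nodes of level $D$ are leaves, and the others are internal. We write $\partial_p$ for $\partial/\partial z_p$.

Fix nondecreasing $C^\infty$ functions $A,\Psi:\R\to\R$ such that
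\begin{gather*}
A=0\ \text{ on }(-\infty,2],\qquad A=1\ \text{ on }[3,\infty),\\
\Psi=0\ \text{ on }(-\infty,1],\qquad \Psi'=10\ \text{ on }[2,15],\qquad \Psi'=0\ \text{ on }[16,\infty),\qquad \Psi'\le10 .
\end{gather*}
In particular $0\le\Psi\le150$. Write $A_p:=A(z_p)$. For a leaf $p$, define
$$
H_p:=h_p:=s_D^2\Psi(z_p+3).
$$
For an internal node $p$ of level $j$, define
\begin{equation}\label{eq:H}
\begin{aligned}
h_p&:=s_j^2\big[(\Lambda-150)A_p+\Psi(z_p)\big],\\
Q_p&:=H_{p0}+A_{p0}H_{p1}+s_j^2A_{p1}\Psi(z_p+3),\\
H_p&:=h_p+(1-A_p)Q_p .
\end{aligned}
\end{equation}
Finally, set
$$
H:=H_\emptyset,\qquad a_p:=\partial_pH/s_{|p|}^2 .
$$
One may read $A_p=1$ as saying that the task $p$ is finished. Finishing $p0$ starts $p1$, finishing $p1$ pushes $z_p$ upwards, and finishing $p$ releases all the variables below $p$.

\begin{proposition}\label{pr:b}
We have $0\le H\le Ms_0^2$ and $a_q\ge0$ for all $q$. Moreover, for $0\le i\le j\le D$,
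\begin{equation}\label{eq:b}
\sum_{|q|=j}a_q\le M,\qquad \sum_{|q|=i}\ \sum_{|q'|=j}|\partial_q\partial_{q'}H|\le Ms_j^2 .
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{eq:s}, $2\Lambda s_{j+1}^2\le(\Lambda-300)s_j^2$. Induction from the leaves therefore gives $0\le Q_p\le(\Lambda-150)s_j^2$ and $0\le H_p\le\Lambda s_j^2$ at level $j$. For internal $p$,
\begin{equation}\label{eq:dH}
\partial_pH_p=A'(z_p)\big[(\Lambda-150)s_j^2-Q_p\big]+s_j^2\Psi'(z_p)+s_j^2(1-A_p)A_{p1}\Psi'(z_p+3),
\end{equation}
and the three terms are nonnegative. By the same induction, $Q_p$ is a sum of products of nonnegative nondecreasing functions. Hence $H_p$ is also nondecreasing in the variables below $p$. This proves the first assertions.

To prove \eqref{eq:b}, define the weights
$$
\pi_\emptyset:=1-A_\emptyset,\qquad \pi_{p0}:=\pi_p(1-A_{p0}),\qquad \pi_{p1}:=\pi_pA_{p0}(1-A_{p1}).
$$
Expanding \eqref{eq:H}, we obtain
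\begin{equation}\label{eq:ex}
H=h_\emptyset+\sum_{l=0}^{D-1}\sum_{|p|=l}\pi_pR_p,\qquad R_p:=h_{p0}+A_{p0}h_{p1}+s_{|p|}^2A_{p1}\Psi(z_p+3).
\end{equation}
For $|p|=l$, the weight $\pi_p$ is a product of nonnegative factors, one for each level $0,\ldots,l$. Each factor depends on at most two variables, both of its own level, and its first and second derivatives are $O(1)$. The two factors that can follow a given node have sum at most $1$. In particular,
\begin{equation}\label{eq:pi}
\sum_{|p|=l}\pi_p\le1 .
\end{equation}

Differentiating $\pi_p$ once or twice, in variables of prescribed levels, affects at most two factors. Bound these by $O(1)$ and sum over the letters of $p$, from the last to the first. This gives
$$
\sum_{|p|=l}\sum_{|q|=i}|\partial_q\pi_p|=O(1),\qquad \sum_{|p|=l}\sum_{|q|=i}\sum_{|q'|=j}|\partial_q\partial_{q'}\pi_p|=O(1)
$$
for all $i,j,l$. The function $R_p$ depends on three variables, and it is $O(\Lambda s_l^2)$ together with its first and second derivatives. By the product rule, the $l$-th term of \eqref{eq:ex} contributes $O(\Lambda s_l^2)$ to $\sum_{|q|=j}\partial_qH$ and to the second sum in \eqref{eq:b}. It contributes nothing if $l<j-1$. The term $h_\emptyset$ contributes $O(\Lambda s_0^2)$, and only if $j=0$. By \eqref{eq:s}, both totals are $O(\Lambda s_j^2)$, which is at most $Ms_j^2$ because $M\ge C/\eta$.
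\end{proof}

Number the nodes from $1$ to $T$ recursively: first the subtree of $p0$, then the subtree of $p1$, and then $p$. Let $\#p$ be the number of $p$, so that $\#\emptyset=T$. Let $H^k(z)$ be the value of $H$ after all $z_q$ with $\#q>k$ have been replaced by $0$.

\begin{proposition}\label{pr:ch}
For $1\le k\le T$, we have $H=H^k$ on the open set $\{z:\ z_q<1\text{ whenever }\#q\ge k\}$.
\end{proposition}
\begin{proof}
If $\#q\ge k$, then $A(z_q)=\Psi(z_q)=0$ before and after the replacement. The only other way in which $z_q$ enters \eqref{eq:H} is through $\Psi(z_q+3)$. Let $\#q>k$ and let $q'$ be the node preceding $q$, so that $A_{q'}=0$. If $q$ is internal, then $q'=q1$, and $\Psi(z_q+3)$ is multiplied by $A_{q1}$. If $q$ is a leaf, then $q=p10\cdots0$ for some $p$, possibly with no final zeros, and $q'=p0$. In this case $\Psi(z_q+3)$ occurs only within $H_{p1}$, which is multiplied by $A_{p0}$.
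\end{proof}

Given $z$, define the \emph{open} nodes as follows. The root is open. The node $p0$ is open if $p$ is open and $A_p=0$. The node $p1$ is open if $p0$ is open and $A_{p0}=1$. Let $\Gamma(p)$ consist of the proper ancestors of $p$ and their siblings. It has at most two nodes of each level less than $|p|$.

\begin{proposition}\label{pr:op}
For every $z$ the following statements hold.
\begin{itemize}
\item[{\bf i)}] If $p$ is open, $|q|<|p|$ and $q\notin\Gamma(p)$, then $a_q=0$.
\item[{\bf ii)}] If $\mu\in[0.8,1.1]$ and $|z_p-\mu a_p|\le1$ for all open nodes $p$, then $7\le z_\emptyset\le12$.
\end{itemize}
\end{proposition}
\begin{proof}
Every proper ancestor of an open node has weight $1$. By \eqref{eq:pi}, all other nodes of its level have weight $0$. So, in item {\bf i}, the parent of $q$ has weight $0$. This weight does not depend on $z_q$, and it is a factor of every term of \eqref{eq:ex} that involves $z_q$. Hence $a_q=0$.

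For item {\bf ii}, let $p$ be an open node of level $j$. Then $z_p\ge-1$, because $a_p\ge0$. Along the path from the root to $p$, the function of each child enters the function of its parent with coefficient $1$, and all other contributions to the derivative in $z_p$ are nonnegative. Therefore $\partial_pH\ge\partial_pH_p$.

We prove by induction from the leaves that $z_p\ge3$ for every open $p$. Suppose that $-1\le z_p<3$. There are three cases.
\begin{itemize}
\item If $p$ is a leaf, then $\partial_pH_p=10s_j^2$.
\item If $p$ is internal and $z_p\ge2$, the second term of \eqref{eq:dH} equals $10s_j^2$.
\item If $p$ is internal and $z_p<2$, then $A_p=0$ and $p0$ is open. By induction $A_{p0}=1$, so $p1$ is open and, by induction again, $A_{p1}=1$. The third term of \eqref{eq:dH} then equals $10s_j^2$.
\end{itemize}
In all cases $a_p\ge10$. Hence $z_p\ge7$, a contradiction.

Thus $z_\emptyset\ge3$, and \eqref{eq:dH} gives $a_\emptyset=\Psi'(z_\emptyset)\le10$. It follows that $z_\emptyset\le12$. Then $a_\emptyset=10$, and so $z_\emptyset\ge7$.
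\end{proof}

\subsection{Relationship of the counting function with the nonlinear function}\label{sec:rel}
We now replace the $T$ variables of $H$ by functions of far fewer variables. Let
$$
d:=\lceil200\kappa^{-2}(4D+8)\ln(1/\eps)\rceil,\qquad n:=(D+1)d .
$$
By \eqref{eq:T}, $n=O(M^6\ln^3(1/\eps))$, so $n\le M^7\ln^3(1/\eps)$. Split $x\in\R^n$ into blocks $x^0,\ldots,x^D\in\R^d$. Let $\theta=(\theta_{p,i})$ consist of independent phases, uniformly distributed in $[0,2\pi)$. For a node $p$ of level $j$, define
$$
z_p(x):=\frac1{\kappa d}\sum_{i=1}^d\cos\Big(\frac{\kappa\sqrt{2d}}{s_j}\,x^j_i+\theta_{p,i}\Big),\qquad e_p(x):=s_j\nabla z_p(x).
$$
The vector $e_p(x)$ and the diagonal matrix $\nabla^2z_p(x)$ are supported in block $j$, and
\begin{equation}\label{eq:z}
\|e_p(x)\|\le\sqrt2,\qquad \|\nabla^2z_p(x)\|\le2\kappa/s_j^2 .
\end{equation}

\begin{lemma}\label{l:c}
Let $x$ be fixed and let $p,q$ be nodes of the same level. Each of the inequalities
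\begin{equation}\label{eq:c}
|z_p(x)|\le1/10,\qquad |\langle e_p(x),e_q(x)\rangle-\delta_{pq}|\le\kappa
\end{equation}
fails with probability at most $2\eps^{4D+8}$.
\end{lemma}
\begin{proof}
The number $\kappa z_p(x)$ is an average of $d$ independent variables in $[-1,1]$ with mean $0$. The inner product is an average of $d$ independent variables in $[-2,2]$, each of them twice a product of two sines, with mean $\delta_{pq}$. By Lemma~\ref{l:h}, both probabilities are at most $2\exp(-d\kappa^2/200)$.
\end{proof}

Define
$$
g(x):=H(z(x)),\qquad U:=\{x\in\R^n:\ 3<z_\emptyset(x)<15\}.
$$
With $a_q$ evaluated at $z(x)$, we have $\nabla g(x)=\sum_qa_qs_{|q|}e_q(x)$.

\begin{lemma}\label{l:g}
For all $\theta$, $x$ and $j$,
\begin{equation}\label{eq:tail}
\Big\|\sum_{|q|\ge j}a_qs_{|q|}e_q(x)\Big\|\le2Ms_j .
\end{equation}
Moreover, $0\le g\le M^{-7}$, $\|\nabla g\|\le2M^{-3}$ and $\|\nabla^2g\|\le12M$ on $\R^n$, and $\|\nabla^2g\|\le20\kappa$ on $U$.
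\end{lemma}
\begin{proof}
By \eqref{eq:b} and \eqref{eq:z}, block $i$ of $\nabla g$ has norm at most $\sqrt2Ms_i$. Since $\sum_{i\ge j}s_i^2\le2s_j^2$, we obtain \eqref{eq:tail}, and the case $j=0$ bounds $\nabla g$. The bound on $g$ is in Proposition~\ref{pr:b}. Next,
$$
\nabla^2g=\sum_{p,q}(\partial_p\partial_qH)\,\nabla z_p\nabla z_q^*+\sum_p(\partial_pH)\,\nabla^2z_p .
$$
By \eqref{eq:s}, \eqref{eq:b} and \eqref{eq:z}, block $(i,j)$ of the first sum has norm at most $2M2^{-|i-j|/2}$. The second sum is diagonal with norm at most $2\kappa M$. Summing along a row of blocks gives
$$
\|\nabla^2g\|\le2M\Big(1+\frac2{\sqrt2-1}\Big)+2\kappa M\le12M .
$$
On $U$ we have $A_\emptyset=1$, so $g$ differs from $10s_0^2z_\emptyset$ by a constant. The last bound follows from \eqref{eq:z}.
\end{proof}

The next lemma says that an algorithm cannot get ahead of the counter.

\begin{lemma}\label{l:hide}
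For any algorithm with $N$ evaluations of $g$, with probability at least $1-\eps/2$, all the generated points satisfy $z_\emptyset(x_k)<1$.
\end{lemma}
\begin{proof}
Condition on the seed. The function $g^k(x):=H^k(z(x))$ depends only on the phases of the nodes with number at most $k$. Run the algorithm with its $k$-th evaluation answered by $g^k$, and let $\hat x_1,\ldots,\hat x_{N+1}$ be the resulting points. Then $\hat x_k$ is independent of the phases of all $q$ with $\#q\ge k$. By Lemma~\ref{l:c} and \eqref{eq:T}, except with probability $2T^2\eps^{4D+8}\le\eps/2$,
$$
z_q(\hat x_k)<1\qquad\text{whenever }k\le N+1\text{ and }\#q\ge k .
$$
On this event, Proposition~\ref{pr:ch} shows that $g=g^k$ near $\hat x_k$. By induction, the true run has $x_k=\hat x_k$ for all $k$. As $\#\emptyset=T\ge N+1$, the lemma follows.
\end{proof}

It remains to show that a perturbation cannot stop the counter before its end. The difficulty is that a perturbation couples the blocks, so that a displacement in block $0$ may move block $j$ by much more than $s_j$. We deal with this by choosing a separate reference point for each open node.

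\begin{lemma}\label{l:core}
Let $W:\R^n\times[0,1]\to\R^n$ be a function that does not depend on $\theta$ and satisfies
\begin{equation}\label{eq:W}
\|W(x,t)-W(x',t')\|\le M^{-3/2}\|x-x'\|+|t-t'| .
\end{equation}
With probability at least $1-\eps/2$, the following holds simultaneously for all $x\in\R^n$, $t\in[0,1]$ and $\mu\in[0.8,1.1]$:
\begin{equation}\label{eq:core}
\|x+W(x,t)-\mu\nabla g(x)\|\le s_D/100\quad\Longrightarrow\quad 7\le z_\emptyset(x)\le12 .
\end{equation}
\end{lemma}
\begin{proof}
We begin with the reference points. The grid $\mathcal G:=\eps\mathbb Z\cap[0,2M]$ has at most $\eps^{-2}$ elements. For a node $p$, a vector $v\in\mathcal G^{\Gamma(p)}$ and $\bar t\in\mathcal G\cap[0,1]$, define
$$
\Theta(x):=-W(x,\bar t)+\sum_{q\in\Gamma(p)}v_qs_{|q|}e_q(x).
$$
The derivative of the sum is diagonal, and at most two nodes contribute to each block. By \eqref{eq:z}, $\Theta$ is Lipschitz with constant $M^{-3/2}+8\kappa M\le2M^{-3/2}<1$. Let $\bar x=\bar x(p,v,\bar t)$ be its unique fixed point. This point depends only on the phases of levels less than $|p|$. Conditionally on these phases, Lemma~\ref{l:c} applies at $\bar x$ to the nodes of level $|p|$.

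There are at most $T\eps^{-4D-2}$ triples $(p,v,\bar t)$. For each of them, we require \eqref{eq:c} at $\bar x$ for $p$ and all $q$ of the same level, which makes at most $T$ inequalities. The probability that one of the requirements fails is at most
$$
T^2\eps^{-4D-2}\cdot2\eps^{4D+8}\le2\eps^2\le\eps/2 .
$$
Assume from now on that none fails.

Let $x,t,\mu$ satisfy the hypothesis in \eqref{eq:core}, and let $p$ be a node of level $j$ that is open for $z(x)$. Round $t$ and the numbers $\mu a_q\in[0,2M]$, $q\in\Gamma(p)$, down to the grid. This gives $\bar t$ and $v$, and hence $\Theta$ and $\bar x$. By Proposition~\ref{pr:op}\,{\bf i}, no other node of level less than $j$ contributes to $\nabla g(x)$. Therefore
$$
x=\Theta(x)+w+b,\qquad w:=\mu\sum_{|q|\ge j}a_qs_{|q|}e_q(x),
$$
where
$$
\|b\|\le\frac{s_D}{100}+\eps+\sqrt2\,\eps\sum_{q\in\Gamma(p)}s_{|q|}\le\frac{s_D}{100}+2\eps\le\frac{s_j}{50}.
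$$
By \eqref{eq:tail}, $\|w\|\le2.2Ms_j$. Subtracting $\bar x=\Theta(\bar x)$ and using the Lipschitz constant of $\Theta$, we obtain in turn
\begin{equation}\label{eq:near}
\|x-\bar x\|\le3Ms_j,\qquad \|x-\bar x-w\|\le6M^{-1/2}s_j+s_j/50\le s_j/10 .
\end{equation}

Expand $z_p$ at $\bar x$. By \eqref{eq:z}, \eqref{eq:c} and \eqref{eq:near},
$$
\big|z_p(x)-\langle e_p(\bar x),w\rangle/s_j\big|\le\frac1{10}+\frac{\sqrt2}{10}+9\kappa M^2 .
$$
Since $e_p(\bar x)$ is supported in block $j$,
$$
\langle e_p(\bar x),w\rangle/s_j=\mu\sum_{|q|=j}a_q\langle e_p(\bar x),e_q(x)\rangle .
$$
Here $\|e_q(x)-e_q(\bar x)\|\le6\kappa M$, so each inner product differs from $\delta_{pq}$ by at most $\kappa+6\sqrt2\kappa M\le10\kappa M$. Using \eqref{eq:b}, we conclude that
$$
|z_p(x)-\mu a_p|\le\frac14+20\kappa M^2=\frac14+\frac{20}M\le1 .
$$
This holds for every open node $p$, so Proposition~\ref{pr:op}\,{\bf ii} gives $7\le z_\emptyset(x)\le12$.
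\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof}
\begin{proof}
Define
$$
F_\theta(x):=\Big((1+\sigma)x,\ \tfrac12\|x\|^2-1+\lambda+\lambda g(x)\Big)\in\R^n\times\R .
$$
Evaluating $F_\theta$ is equivalent to evaluating $g$. Fix $\Delta$ with $\|\Delta\|_{1,1}\le\sigma$ and let $F=F_\theta+\Delta$. We have $\|F(0)\|\le1-\lambda+\sigma\le1$ and $\|F'(x)h\|\ge\|h\|$ for all $x,h$. By Lemma~\ref{l:g}, $F'$ is Lipschitz with constant $1+12M\lambda+\sigma\le1+13/M\le\alpha$. Hence $F\in\mathcal F(\alpha)$.

\medskip\noindent\emph{The stationarity equation.}
Put $\Xi(x):=(\sigma x,0)+\Delta(x)$, so that $\|\Xi\|_{1,1}\le2\sigma$, and define
$$
V(x,t):=\Big(x,\ \tfrac12\|x\|^2-1+\lambda+\lambda t\Big)+\Xi(x),\qquad J(x)h:=(h,\langle x,h\rangle).
$$
Then $F(x)=V(x,g(x))$. Let $-\mu(x)$ be the last component of $F(x)$. A direct calculation gives
\begin{equation}\label{eq:grad}
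F'(x)^*F(x)=\lambda\big[x+W_0(x,g(x))-\mu(x)\nabla g(x)\big],
\end{equation}
where
$$
\lambda W_0(x,t):=\big(\lambda t+\tfrac12\|x\|^2\big)x+J(x)^*\Xi(x)+\Xi'(x)^*V(x,t).
$$
The function $W_0$ does not depend on $\theta$. On the set $\|x\|\le\lambda$, $0\le t\le M^{-7}$, its Lipschitz constant in $x$ is at most
$$
M^{-7}+\tfrac32\lambda+O(\sigma/\lambda)=O(M^{-2}),
$$
and its Lipschitz constant in $t$ is at most $\lambda+2\sigma\le1$. Let $W$ be the composition of $W_0$ with the projection onto this set. Then $W$ satisfies \eqref{eq:W}. With probability at least $1-\eps$, the conclusions of Lemmas~\ref{l:hide} and~\ref{l:core} both hold, and we assume that they do.

\medskip\noindent\emph{Proof of item {\bf i}.}
Let $x$ be $\eps$-stationary. As $\|F'(x)\|\le2+\|x\|$, we have
\begin{equation}\label{eq:small}
\|F'(x)^*F(x)\|=\|F'(x)^*F'(x)S_F(x)\|\le(2+\|x\|)^2\eps .
\end{equation}
Since $\lambda\|\nabla g\|\le2\sigma$, each of the vectors $J(x)^*\Xi(x)$, $\Xi'(x)^*F(x)$ and $\lambda\mu(x)\nabla g(x)$ has norm $O(\sigma)(1+\|x\|^2)$. Using $g\ge0$ and $\eps\le\sigma$, we deduce from \eqref{eq:grad} and \eqref{eq:small} that
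$$
\lambda\|x\|+\tfrac12\|x\|^3\le C_1\sigma+C_1\sigma\|x\|^2
$$
for an absolute constant $C_1$. If $\|x\|>C_1\sigma/\lambda$, each term on the left would exceed the corresponding term on the right. Therefore
\begin{equation}\label{eq:loc}
\|x\|\le C_1M^{-3}\le\lambda .
\end{equation}
Hence $W(x,g(x))=W_0(x,g(x))$ and $\mu(x)=1+O(M^{-2})\in[0.8,1.1]$. By \eqref{eq:small}, the bracket in \eqref{eq:grad} has norm at most $9M^2\eps\le s_D/100$. So Lemma~\ref{l:core} gives
\begin{equation}\label{eq:on}
7\le z_\emptyset(x)\le12 .
\end{equation}
On the other hand, $z_\emptyset(x_k)<1$ for all the generated points, and $z_\emptyset$ is $(\sqrt2/s_0)$-Lipschitz. Thus $\|x_k-x\|>6s_0/\sqrt2>s_0=r$.

\medskip\noindent\emph{Proof of item {\bf ii}.}
Since $\|F(x)\|\ge\|x\|-\sigma$, there is a global minimizer $x_*$. Let $x'$ be any stationary point. Both points satisfy \eqref{eq:loc} and \eqref{eq:on}, so $\|x'-x_*\|=O(Ms_0)$. By \eqref{eq:z}, on the segment between them $z_\emptyset$ differs from its affine interpolant by $O(\kappa M^2)=O(1/M)$. Hence the segment lies in $U$. On it, $|\mu|\le2$ and $\mu$ is $3$-Lipschitz. By \eqref{eq:W} and Lemma~\ref{l:g}, the function
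$$
x\mapsto W(x,g(x))-\mu(x)\nabla g(x)
$$
has Lipschitz constant $M^{-3/2}+O(M^{-3})<1$ on the segment. The bracket in \eqref{eq:grad} vanishes at both ends, so $x'=x_*$.

By \eqref{eq:on}, the ball $B(x_*,r)$ is contained in $U$. On this ball, $F'$ is therefore Lipschitz with constant $K_*:=1+20\kappa\lambda+\sigma=1+21\sigma$. By \eqref{eq:loc},
$$
c_*:=\|F(x_*)\|\le\big(\|x_*\|^2+(1-\lambda)^2\big)^{1/2}+O(\sigma)=1-\lambda+O(\sigma).
$$
As $F'(x_*)^*F(x_*)=0$, we have
\begin{align*}
x+S_F(x)-x_*={}&F'(x)^\dagger\big[F(x_*)-F(x)-F'(x)(x_*-x)\big]\\
&-\big(F'(x)^*F'(x)\big)^{-1}\big(F'(x)-F'(x_*)\big)^*F(x_*).
\end{align*}
For $x\in B(x_*,r)$, the norm of the right hand side is at most
$$
(K_*r/2+c_*K_*)\|x-x_*\|\le\big(1-\lambda+O(M^{-4})\big)\|x-x_*\|\le(1-\lambda/2)\|x-x_*\| .
$$
This completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:up}}\label{sec:proof2}
\begin{proof}
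A zero of $F$ is stationary, so consider a point $x$ with $0<\rho:=\|F(x)\|\le1$. Let $\Pi$ be the orthogonal projection onto the image of $F'(x)$. Put $u:=F'(x)S_F(x)=-\Pi F(x)$ and $\nu:=\|u\|\ge\|S_F(x)\|$. For a step $S$, let $v:=F'(x)S$. Since $\|S\|\le\|v\|$,
\begin{equation}\label{eq:desc}
\|F(x+S)\|\le\|F(x)+v\|+\frac\alpha2\|v\|^2\le\rho+\frac{(1+\alpha)\|v\|^2-2\langle u,v\rangle}{2\rho}.
\end{equation}

In item {\bf i}, we have $\|(1+\alpha)v-u\|\le\vartheta\nu$. The numerator in \eqref{eq:desc} is then at most $-(1-\vartheta^2)\nu^2/(1+\alpha)$. So each step from a point that is not $\eps$-stationary decreases $\|F\|$ by at least $(1-\vartheta^2)\eps^2/[2(1+\alpha)]$, and the bound follows.

In item {\bf ii}, we have $v=u$, and \eqref{eq:desc} gives a decrease of at least $(1-\alpha)\nu^2/2$. Hence $\nu\le1-\alpha$ after at most $2(1-\alpha)^{-3}$ steps. Let the subscript $+$ refer to the next iterate. Then $F(x_+)=(I-\Pi)F(x)+E$ with $\|E\|\le\alpha\nu^2/2$, and
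$$
\Pi_+(I-\Pi)=(F'(x_+)^\dagger)^*\big(F'(x_+)-F'(x)\big)^*(I-\Pi)
$$
has norm at most $\alpha\nu$. Thus $\nu_+\le(\alpha+\nu/2)\nu$. Once $\nu\le1-\alpha$, every further step multiplies $\nu$ by at most $(1+\alpha)/2$, which gives the bound.
\end{proof}

\section{Special cases}\label{sec:sp}
We now specialize the lower bound to two common settings: data with Gaussian errors, and randomly tilted objective functions.

\subsection{Complexity result for Gaussian noise in the data}

\begin{theorem}\label{th:gauss}
Let $\alpha,\eta,\eps,\sigma,r,n,N$ be as in Theorem~\ref{th:main}. Let $\xi\in\R^{n+1}$ have independent centered Gaussian components with standard deviation $\tau\le\sigma/(2\sqrt{n+1})$. For each algorithm with $N$ evaluations, which may depend measurably on $\xi$, there is a fixed $C^\infty$ function $F_0\in\mathcal F(\alpha)$ such that items {\bf i} and {\bf ii} of Theorem~\ref{th:main} hold for the problem
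$$
\min_{x\in\R^n}\|F_0(x)-\xi\|^2
$$
with probability at least $1-2\eps$.
\end{theorem}
\begin{proof}
The Gaussian tail bound gives $\mathbb P(\|\xi\|>2\tau\sqrt{n+1})\le e^{-(n+1)/2}$. This is at most $\eps$, because $n\ge d\ge2\ln(1/\eps)$. Apply Corollary~\ref{cor:sm} to the constant function $\Delta=-\xi$, conditioned on $\|\xi\|\le\sigma$.
\end{proof}

Take $\tau=\sigma/(2\sqrt{n+1})$, so that $n$ and $1/\tau$ are bounded by powers of $\ln(1/\eps)$ as $\eps\to0$. Let $\alpha>1$ and $p<2$, and choose $\eta<2-p$. It follows that no algorithm finds an $\eps$-stationary point of the noisy problem with probability $1/2$, for all $F_0\in\mathcal F(\alpha)$, within $\mathrm{poly}(n,1/\tau)\,\eps^{-p}$ evaluations.

\subsection{Complexity result for functions with Lipschitz gradient}
Lemma~\ref{l:core} restricts the variation of $W$ but not its size. For general minimization, this allows linear perturbations of any magnitude.

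\begin{theorem}\label{th:min}
Let $0<\eta\le1$, $M=C/\eta$ and $0<\eps\le M^{-8}$. There exist $n\le M^7\ln^3(1/\eps)$ and a random $C^\infty$ function $g:\R^n\to[0,1]$, with $12M$-Lipschitz gradient, that has the following property. Let $\chi:\R^n\to\R$ be any fixed function with $M^{-3/2}$-Lipschitz gradient, and put
$$
\varphi(x):=\tfrac12\|x\|^2-g(x)+\chi(x).
$$
Then any algorithm with $\lfloor(M^8\eps)^{-2+\eta}\rfloor$ evaluations of $g$, which may depend on $\chi$, generates a point with $\|\nabla\varphi(x)\|\le\eps$ with probability at most $\eps$.
\end{theorem}
\begin{proof}
Use the construction of Section~\ref{sec:rel} with $\alpha=2$. Apply Lemma~\ref{l:core} with $W(x,t)=\nabla\chi(x)$ and $\mu=1$, noting that $\eps\le s_D/100$. Except with probability $\eps/2$, every point with $\|\nabla\varphi(x)\|\le\eps$ satisfies $z_\emptyset(x)\ge7$. Lemma~\ref{l:hide} finishes the proof.
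\end{proof}

As in Corollary~\ref{cor:sm}, the perturbation $\chi$ may be random and $g$ fixed. The theorem covers every linear function $\chi$, and also quadratic perturbations as in \cite{CC} whose Hessian has norm at most $M^{-3/2}$. The exponent $2$ is again the right one. Indeed, $\varphi$ is within $1$ of its infimum at the minimizer of $\frac12\|x\|^2+\chi(x)$, so the gradient method started there needs $O(M\eps^{-2})$ steps.

\section{Final remark}\label{sec:fin}
In the local theory of \cite{FGO}, a small residual is a sufficient condition for linear convergence. Theorems~\ref{th:main} and~\ref{th:up} show that its global counterpart $c\beta^2K<1$ marks the boundary of logarithmic complexity. Beyond this boundary, neither small random perturbations nor a polylogarithmic dimension lowers the exponent $2$ by a fixed amount. We have not treated the case $c\beta^2K=1$, and we have not tried to optimize the powers of $M$ or of $\ln(1/\eps)$.

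The lower bounds count evaluations, so they do not apply to algorithms that are given a formula for $F$. They also depend on bounding only the variation of $F'$. Although $F_\theta$ is infinitely differentiable, we have no bound on its third derivative that is uniform in $\eps$. Thus, of the two special cases considered in \cite{FGO}, our result covers the Lipschitz condition and makes no claim under Smale's condition.

\end{document}
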